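# The Pólya exponent of a Gaussian random polynomial and dominance in finite populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge1$ and let $f_n$ be a form of degree $n$ in $d+1$ variables whose Bernstein coefficients are i.i.d. standard normal. We find the asymptotics of the logarithm of the probability that $(x_0+\dots+x_d)^mf_n$ has only positive coefficients, both unconditionally and given that $f_n$ is positive on the simplex. The formulas hold as $n$ and $m$ tend to infinity at arbitrary rates. The event says that one strategy of a random $(n+1)$-player game dominates another in a population of $n+m+1$ individuals. It follows that, conditionally on positivity, the least such $m$ has order $n^{1+d/2}$ and a Fréchet limit law whose scale is given by a persistence exponent. The key step is to show that passing to a finite population is almost a linear deformation of the cone of positive polynomials.

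**Key words and phrases.** Random polynomials, Pólya's theorem, persistence probability, evolutionary game theory, finite populations.

**AMS subject classification.** 60G15, 26C10, 41A36, 91A22.

## 1 Introduction

### 1.1 Motivation

This paper concerns the random form
$$f_n(x)=\sum_{|\alpha|=n}\binom n\alpha a_\alpha x^\alpha,\qquad x=(x_0,\dots,x_d),\tag{1}$$
where $\binom n\alpha$ is the multinomial coefficient and the $a_\alpha$ are i.i.d. standard normal random variables. We study its *Pólya exponent*
$$\mathfrak m_n=\inf\{m\ge0:\ \text{all coefficients of }(x_0+\dots+x_d)^mf_n\text{ are positive}\}.$$
By Pólya's theorem [Po], $\mathfrak m_n$ is finite exactly when $f_n$ is positive on the simplex $\Delta=\{y\in[0,1]^{d+1}:\sum_l y_l=1\}$. Thus $\mathbb P(\mathfrak m_n<\infty)$ is the persistence probability of $f_n$.

One motivation comes from random polynomial theory. Persistence has been studied for Kac polynomials and their generalizations in [DPSZ, SM, DM, GM] and for Weyl polynomials in [SM, CP]. For (1) with $d=1$, Can, Duong and Pham [CDP] proved that
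$$\log\mathbb P(\mathfrak m_n<\infty)=-(\pi b+o(1))\sqrt n,\tag{2}$$
where $b$ is the persistence exponent of the stationary Gaussian process with correlation $e^{-t^2/4}$. These results say how often a random polynomial is positive. We ask how large its Pólya exponent is when it is positive.

The standard deterministic estimate, due to Powers and Reznick [PR], states that $\mathfrak m_n\le m$ whenever
$$m>\binom n2\frac{\max_\alpha|a_\alpha|}{\min_\Delta f_n}-n .$$
The right-hand side is never smaller than $\binom n2-n$. An average-case analysis of sum-of-squares certificates, for polynomials of fixed degree, appeared recently in [SOS]. We know of no earlier work on the distribution of $\mathfrak m_n$.

A second motivation comes from evolutionary game theory. The value $f_n(y)$ is the payoff advantage of one strategy over another in a random game with $n+1$ players and $d+1$ strategies, played in an infinite population of composition $y$. For $d=1$, persistence means that one given strategy is always favoured, so there is no internal equilibrium. In a finite population, co-players are sampled without replacement [GT]. The Appendix shows that the first strategy dominates the second in a population of $n+m+1$ individuals exactly when $\mathfrak m_n\le m$. So our question is also the following: *if a strategy is dominant in the infinite population, how large must a finite population be for it to be dominant there?*

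Bernstein coefficients are a familiar tool in this area [PLN], and Descartes' rule, which corresponds to $m=0$, was applied to random games in [DTH]. Duong and Han [DH] used the multiplier $(1+x)^m$ to count equilibria. They observed numerically that the required $m$ is usually large and asked for its least value in a given game.

### 1.2 The main result of the paper

Let $Z$ be a centered stationary Gaussian field on $\mathbb R^d$ with correlation $e^{-|t|^2/4}$. Put
$$q(L)=\mathbb P\big(Z>0\text{ on }[0,L]^d\big),\qquad b_d=-\lim_{L\to\infty}\frac{\log q(L)}{L^d},$$
$$\omega_d=\frac{\pi^{(d+1)/2}}{\Gamma((d+1)/2)},\qquad \kappa_d=\omega_db_d .$$
The limit exists and lies in $(0,\infty)$ by Lemma 2.5. Note that $\kappa_1=\pi b$.

**Theorem 1.1.** *Fix $d\ge1$ and let $f_n$ be given by (1) with i.i.d. standard normal $a_\alpha$. There is $c=c(d)>0$ such that the following hold as $\min(n,m)\to\infty$, with implied constants depending only on $d$.*

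*(i) We have*
$$\log\mathbb P(\mathfrak m_n\le m)=-\kappa_d\,n^{d/2}\Big(1+\frac nm\Big)^{d/2}\big(1+O(\min(n,m)^{-c})\big),$$
*and $\log\mathbb P(\mathfrak m_n<\infty)=-\kappa_dn^{d/2}(1+O(n^{-c}))$.*

*(ii) We have*
$$\log\mathbb P\big(\mathfrak m_n\le m\mid f_n>0\text{ on }\Delta\big)=-\kappa_d\,n^{d/2}\Big[\Big(1+\frac nm\Big)^{d/2}-1\Big]\big(1+O(\min(n,m)^{-c})\big).$$

The error in (ii) is relative even when the main term is bounded or tends to zero. This gives the following corollary at once.

**Corollary 1.2.** *Under the same assumptions, for every $s>0$,*
$$\lim_{n\to\infty}\mathbb P\big(\mathfrak m_n\le s\,n^{1+d/2}\mid f_n>0\text{ on }\Delta\big)=\exp\Big(-\frac{d\,\kappa_d}{2s}\Big).$$
*If $n\to\infty$ and $m/n^{1+d/2}\to\infty$, the conditional probability of $\{\mathfrak m_n>m\}$ is asymptotic to $d\kappa_dn^{1+d/2}/(2m)$. For all large $n$, the conditional mean of $\mathfrak m_n$ is infinite.*

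For two strategies, the critical population size therefore has order $n^{3/2}$, and its limit law is $e^{-\pi b/(2s)}$ with the same $b$ as in (2). Part (i) contains (2) and describes the crossover from exponential decay at $m=0$, where the probability is $2^{-n-1}$, to the stretched exponential decay at $m=\infty$.

The proof runs as follows. For (i), we discard a negligible part of the simplex and compare the rest, block by block, with $Z$. This is a quantitative, multidimensional version of the strategy of [DM, CDP]. Part (i) gives (ii) only for $m$ up to a little more than $n$. At the critical scale, direct subtraction would require both logarithms up to $o(1)$, which is a difficult problem even for smooth stationary processes (see [FM, Section 1.1]). Instead we prove that the logarithm of the conditional probability is nearly *linear* in $1/(n+m)$ as soon as $m\ge n\log^3n$. The two ranges overlap, and the overlap identifies the slope.

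### 1.3 Organization of the paper

Section 2 collects lemmas on Bernstein coefficients and Gaussian measures. Theorem 1.1 is proved in Section 3, and Section 4 lists some open questions. The Appendix derives the interpretation in terms of games.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. The integers $n$ and $m$ are large.

Let $\mathcal P_k$ be the space of polynomial functions of degree at most $k$ on $\Delta$, and let $B_\beta(y)=\binom{|\beta|}{\beta}y^\beta$. For $F=\sum_{|\alpha|=n}a_\alpha B_\alpha$ and $N\ge n$, multiplication by $(\sum_l y_l)^{N-n}$ gives $F=\sum_{|\beta|=N}F_N(\beta)B_\beta$, where
$$F_N(\beta)=\sum_{|\alpha|=n}H_\beta(\alpha)a_\alpha,\qquad H_\beta(\alpha)=\binom Nn^{-1}\prod_{l=0}^d\binom{\beta_l}{\alpha_l}.\tag{3}$$
Here $H_\beta$ is the law of the composition of a sample of size $n$, drawn without replacement from a population of composition $\beta$.

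We give $\mathcal P_n$ the Euclidean norm $|F|=(\sum a_\alpha^2)^{1/2}$, with operator norm $\|\cdot\|_{\rm op}$. The law of $f_n|_\Delta$ is then the standard Gaussian measure $\gamma$ on $\mathcal P_n$. Define the open convex cones
$$\mathcal E_N=\{F:F_N(\beta)>0\text{ for all }\beta\},\qquad \mathcal E_\infty=\{F:F>0\text{ on }\Delta\},$$
and put $p_N=\gamma(\mathcal E_N)$ and $p_\infty=\gamma(\mathcal E_\infty)$. The cones $\mathcal E_N$ increase to $\mathcal E_\infty$ by Pólya's theorem, and $p_{n+m}=\mathbb P(\mathfrak m_n\le m)$.

Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\Delta$. The first lemma rests on Derriennic's diagonalization of the Bernstein–Durrmeyer operator [De].

**Lemma 2.1.** *Let $D\le n$.*

*(i) If a linear map of $\mathcal P_D$ preserves every $\mathcal P_k$, $k\le D$, then its norm $\|\cdot\|_{\rm op}$ is at most its operator norm on $L^2$.*

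*(ii) If $F\in\mathcal P_n$ is orthogonal to $\mathcal P_D$ in $(\mathcal P_n,|\cdot|)$, then $\max_\beta|F_{2n}(\beta)|\le Ce^{-D^2/(8n)}|F|$.*

*Proof.* Write $F=\sum_kF^{(k)}$, where $F^{(k)}\in\mathcal P_k$ is $L^2$-orthogonal to $\mathcal P_{k-1}$. Let $J$ map a vector $(c_\beta)_{|\beta|=N}$ to $\sum c_\beta B_\beta\in L^2$. The operator $\binom{N+d}dJJ^*$ is self-adjoint. By the Dirichlet integral, it multiplies a monomial of degree $k\le N$, modulo $\mathcal P_{k-1}$, by
$$\lambda_{N,k}=\prod_{r=1}^k\frac{N+1-r}{N+d+r}.$$
Hence it multiplies $F^{(k)}$ by $\lambda_{N,k}$, and
$$\sum_\beta F_N(\beta)^2=\langle F,(JJ^*)^{-1}F\rangle_{L^2}=\binom{N+d}d\sum_k\frac{\|F^{(k)}\|^2}{\lambda_{N,k}}.\tag{4}$$
Taking $N=n$ shows that the $F^{(k)}$ are also orthogonal for $|\cdot|$.

Since $1/\lambda_{n,k}$ increases with $k$, summation by parts writes $|F|^2$ as a combination, with fixed nonnegative weights, of the numbers $\operatorname{dist}_{L^2}(F,\mathcal P_{k-1})^2$, where $\mathcal P_{-1}=\{0\}$. A map as in (i) multiplies each distance by at most its $L^2$ operator norm. This proves (i).

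The $r$-th factor of $\lambda_{n,k}/\lambda_{2n,k}$ equals
$$1-\frac{n(2r+d-1)}{(n+d+r)(2n+1-r)}\le1-\frac r{2n}.$$
So $\lambda_{n,k}/\lambda_{2n,k}\le e^{-k^2/(4n)}$, and (ii) follows from (4) with $N=n$ and $N=2n$. ∎

Next we give an operator form of Voronovskaya's formula for the Bernstein operator $\mathcal B_NP=\sum_{|\beta|=N}P(\beta/N)B_\beta$. Recall that $\mathcal B_N$ preserves each $\mathcal P_k$ and tends to the identity there as $N\to\infty$.

**Lemma 2.2.** *Let $1\le D\le n$. There is an operator $\mathcal A$ on $\mathcal P_D$ with $\|\mathcal A\|_{\rm op}\le CD^2$ such that, on $\mathcal P_D$,*
$$\|\mathcal B_N-I-\mathcal A/N\|_{\rm op}\le CD^4/N^2\qquad\text{for all }N\ge D^2 .$$

*Proof.* Let $e_0,\dots,e_d$ be the vertices of $\Delta$, and let $\partial_{kl}$ be the derivative in the direction $e_k-e_l$. For $P\in\mathcal P_D$ and $w=1$ or $w=y_ly_{k'}$, we claim that
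$$\int_\Delta y_ky_l(\partial_{kl}P)^2w\le CD^2\int_\Delta P^2w,\qquad \|\partial_{kl}P\|\le CD^2\|P\|.\tag{5}$$
On each segment parallel to $e_k-e_l$, the first inequality reduces to
$$\int_0^1t^{i+1}(1-t)^{j+1}P'(t)^2\,dt\le D(D+i+j+1)\int_0^1t^i(1-t)^jP(t)^2\,dt$$
with $i,j\in\{0,1\}$. This follows by expanding in Jacobi polynomials. For the second, we use Markov's inequality $\|P'\|_{L^2[0,1]}\le CD^2\|P\|_{L^2[0,1]}$ [HST]. Applied on segments, it bounds $\partial_{kj}P$ in $L^2$ of the set $\{y_j\ge1/(d+1)\}$, where these segments have length bounded below. These sets cover $\Delta$, and $\partial_{kl}=\partial_{kj}-\partial_{lj}$. This proves (5).

Formula (3), applied from degree $N$ to degree $N+1$, says that $\mathcal B_N=\mathcal B_{N+1}T_N$, where
$$T_NP(y)=\sum_ly_l\,P\Big(y+\frac{y-e_l}N\Big).$$
Since $\sum_l y_l=1$, the operator $T_N$ preserves each $\mathcal P_k$. As $y-e_l=\sum_ky_k(e_k-e_l)$, Taylor's formula gives
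$$T_N=I+\sum_{r\ge1}\frac{\mathcal A_r}{r!\,N^r},\qquad \mathcal A_rP=\sum_{l,k_1,\dots,k_r}y_ly_{k_1}\cdots y_{k_r}\,\partial_{k_1l}\cdots\partial_{k_rl}P .$$
Here $\mathcal A_1=0$ by antisymmetry. For $r\ge2$ the weight is at most $\sqrt{y_ly_{k_1}}\sqrt{y_ly_{k_2}}$. Using the first inequality of (5) twice and the second $r-2$ times, we get $\|\mathcal A_rP\|\le C^rD^{2r-2}\|P\|$.

Put $\mathcal A=\mathcal A_2/2=\lim_N N^2(T_N-I)$. For $N\ge D^2$ we obtain $T_N=I+\mathcal A/N^2+O(D^4/N^3)$ on $L^2$. By Lemma 2.1(i), this estimate and the bound on $\mathcal A$ also hold for $\|\cdot\|_{\rm op}$. Finally $\mathcal B_N=\lim_{K\to\infty}T_K\cdots T_{N+1}T_N$, and expanding the product proves the lemma. ∎

To pass from the grid $\{\beta/N\}$ to the whole simplex we use random rounding. Given $y\in\Delta$, lay out consecutive intervals of lengths $Ny_0,\dots,Ny_d$. Let $NY_l$ be the number of points of a uniformly shifted copy of $\mathbb Z$ in the $l$-th interval. Then $Y$ is a grid point, $\mathbb EY=y$, and $|Y-y|_\infty\le1/N$.

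**Lemma 2.3.** *Let $\varepsilon=n/N\le1$. For $P=\sum a_\alpha B_\alpha\in\mathcal P_n$ define*
$$R_0(P)=\sum_{|\alpha|=n}\Big(\sum_{r=2}^n\frac{((d+1)\varepsilon)^r}{r!}\max_{|\alpha'-\alpha|_\infty\le r}|a_{\alpha'}|\Big)B_\alpha .$$
*Then $|\mathbb EP(Y)-P(y)|\le R_0(P)(y)$ for all $y\in\Delta$, and $R_0:\mathcal P_n\to\mathcal P_n$ is $C\varepsilon^2$-Lipschitz.*

*Proof.* Write $P(y)=\sum_{l_1,\dots,l_n}a_{e_{l_1}+\dots+e_{l_n}}y_{l_1}\cdots y_{l_n}$ and expand $P(y+z)$ with $z=Y-y$. The part of order one in $z$ has mean zero. The part of order $r$ is bounded in absolute value by
$$\binom nr|z|_1^r\sum_{l_{r+1},\dots,l_n}y_{l_{r+1}}\cdots y_{l_n}\max_{l_1,\dots,l_r}|a_{e_{l_1}+\dots+e_{l_n}}|.$$
Multiplying by $(\sum_l y_l)^r=1$ shows that the last sum is at most $\sum_\alpha B_\alpha(y)\max_{|\alpha'-\alpha|_\infty\le r}|a_{\alpha'}|$. This gives the first claim. The second holds because taking these local maxima is $(2r+1)^{d/2}$-Lipschitz on $\ell^2$. ∎

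We shall use three classical facts.

**(F1)** Increasing events of independent real random variables are positively correlated (Harris). So are the events that a continuous centered Gaussian field with nonnegative covariance is positive on given compact sets (Slepian).

**(F2)** Let $(X_t)$ be a separable centered Gaussian process on a subset of $\mathbb R^{2d}$ of diameter at most $r$. Suppose $\operatorname{Var}X_t\le\sigma^2$ and $\|X_t-X_s\|_{L^2}\le\ell|t-s|$. Then $\mathbb E\sup|X|\le C\sigma\sqrt{\log(2+\ell r/\sigma)}$, and $\sup|X|$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$ (Dudley and Borell–TIS, see [AT]).

**(F3)** If $\nu$ is a probability measure on an open convex set with density $e^{-U}$, where $\operatorname{Hess}U\ge I/2$, then $\operatorname{Var}_\nu g\le2\,\mathbb E_\nu|\nabla g|^2$ (Brascamp–Lieb [BL]).

The next lemma controls the *relative* change in the measure of a rare set under three kinds of perturbation. Part (i) is a standard consequence of the Cameron–Martin formula.

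**Lemma 2.4.** *Let $\gamma$ be the standard Gaussian measure on a Euclidean space $\mathcal X$, and let $E$ be a Borel set with $\gamma(E)>0$. Let $\Pi$ be the orthogonal projection onto a subspace $V$ of dimension $M\ge1$.*

*(i) Translating $E$ by $h$ changes $\sqrt{-2\log\gamma(E)}$ by at most $|h|$. The same holds for white noise and $h\in L^2$.*

*(ii) Suppose $E$ is open and convex, with $\gamma(E)\ge e^{-M}$. There is a linear functional $\Lambda$ on the operators of $V$, with $|\Lambda(A)|\le CM\|A\|_{\rm op}$, such that for $\|A\|_{\rm op}\le1/12$,*
$$\log\gamma\big((I+A\Pi)E\big)=\log\gamma(E)+\Lambda(A)+O(M\|A\|_{\rm op}^2).$$

*(iii) Suppose $\gamma(E)\ge e^{-2M}$. Let $\Theta(x)=x+R(\Pi x)+|x|h$, where $R:V\to\mathcal X$ is $\ell$-Lipschitz, $R(0)=0$ and $\ell+|h|\le1/2$. Then*
$$\log\gamma(\Theta E)\ge\log\gamma(E)-C(\ell M+|h|\dim\mathcal X).$$

*Proof.* Let $\nu=\gamma(\,\cdot\mid E)$. Jensen's inequality gives
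$$\mathbb E_\nu g\le\log\mathbb E_\nu e^g\le\log\big(\mathbb E_\gamma e^g/\gamma(E)\big).\tag{6}$$

(i) Taking $g=t\langle h,x\rangle$ and optimizing over $t$ gives $\mathbb E_\nu\langle h,x\rangle\le|h|\sqrt{-2\log\gamma(E)}$. Apply Jensen's inequality to $\gamma(E+h)=\gamma(E)\,\mathbb E_\nu e^{-\langle h,x\rangle-|h|^2/2}$. Then exchange the roles of the two sets.

(ii) Extend $A$ by zero on $V^\perp$. Put $G=A+A^T+A^TA$, so that $\|G\|_{\rm op}\le3\|A\|_{\rm op}\le1/4$. A change of variables gives
$$\log\frac{\gamma((I+A)E)}{\gamma(E)}=\log\det(I+A)+\psi(1),\qquad\psi(t)=\log\mathbb E_\nu e^{-t\langle x,Gx\rangle/2}.$$
By (6), $\mathbb E_\nu e^{|\Pi x|^2/4}\le e^{2M}$ and $\mathbb E_\nu|\Pi x|^2\le8M$. For $0\le t\le1$, let $\nu_t$ be $\nu$ tilted by $e^{-t\langle x,Gx\rangle/2}$. Then
$$\mathbb E_{\nu_t}e^{|\Pi x|^2/8}\le\frac{\mathbb E_\nu e^{|\Pi x|^2/4}}{\mathbb E_\nu e^{-|\Pi x|^2/8}}\le e^{3M},$$
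so $\mathbb E_{\nu_t}|\Pi x|^2\le24M$. By (F3),
$$0\le\psi''(t)=\tfrac14\operatorname{Var}_{\nu_t}\langle x,Gx\rangle\le CM\|A\|_{\rm op}^2 .$$
Up to errors $O(M\|A\|_{\rm op}^2)$, we have $\psi'(0)=-\mathbb E_\nu\langle x,Ax\rangle$ and $\log\det(I+A)=\operatorname{tr}A$. The claim follows with $\Lambda(A)=\operatorname{tr}A-\mathbb E_\nu\langle x,Ax\rangle$.

(iii) The map $\Theta$ is a bi-Lipschitz bijection. Almost everywhere, $\Theta'-I$ has norm at most $\ell+|h|$ and rank at most $M+1$. Hence $\log\det\Theta'\ge-2(\ell+|h|)(M+1)$.

Let $\zeta$ be the component of $x$ along the direction of $(I-\Pi)R(\Pi x)$, with $\zeta=0$ if this vector vanishes. Under $\gamma$ and given $\Pi x$, the variable $\zeta$ is standard normal or zero. Since $\langle x,R(\Pi x)\rangle\le\ell|\Pi x|(|\Pi x|+|\zeta|)$,
$$|\Theta x|^2-|x|^2\le C\ell(|\Pi x|^2+\zeta^2)+C|h||x|^2 .$$
By (6), the $\nu$-mean of the right-hand side is at most $C(\ell M+|h|\dim\mathcal X)$. It remains to apply Jensen's inequality to
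$$\gamma(\Theta E)=\gamma(E)\,\mathbb E_\nu\big[\det\Theta'(x)\,e^{-(|\Theta x|^2-|x|^2)/2}\big].\qquad∎$$

**Lemma 2.5.** *The limit $b_d$ exists and $0<b_d<\infty$. Moreover $q(L)\ge e^{-CL^d}$ for $L\ge1$.*

*Proof.* By (F1), $q(L')\ge q(L)^{\lceil L'/L\rceil^d}$, and $q(L)>0$ for small $L$ by continuity. This gives everything except $b_d>0$. On a sufficiently coarse fixed lattice, the correlation matrix of any $k$ values of $Z$ has spectrum in $[0.9,1.1]$. Comparing densities, these values are all positive with probability at most $(11/9)^{k/2}2^{-k}$. Hence $b_d>0$. ∎

## 3 Proof of Theorem 1.1

The proof has four steps. We first cover most of the simplex by cells and show in Subsection 3.1 that the remainder is negligible. Subsection 3.2 treats the cells and proves (i). Subsection 3.3 establishes the linear dependence on $1/N$, and Subsection 3.4 combines these results to prove (ii).

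Let $F=f_n|_\Delta$ and put
$$N=n+m,\qquad\varepsilon=\frac nN,\qquad\mu=\frac{nm}N,\qquad\tau=\frac n{\sqrt\mu}=\sqrt{n(1+n/m)} .$$
Then $\frac12\min(n,m)\le\mu\le\min(n,m)$ and $\tau\ge\sqrt\mu$. We call a multi-index $\beta$ with $|\beta|=N$ a *state* and place it at $x=\varepsilon\beta\in n\Delta$, the mean of $H_\beta$. Points $x$ and multi-indices $\alpha$ are identified with their last $d$ coordinates when convenient.

Let $g_k$ be the binomial law with parameters $k$ and $\varepsilon$. Then
$$H_\beta(\alpha)=g_N(n)^{-1}\prod_{l=0}^dg_{\beta_l}(\alpha_l).\tag{7}$$
The variance of $g_N$ is $\mu$, and that of $g_{\beta_l}$ is $\sigma_l^2=\mu x_l/n$. If $g_k$ has variance $\sigma^2\ge1$, the local limit theorem for Bernoulli sums (see [Pi]) and Bernstein's inequality give, uniformly in $\varepsilon$ and $i\in\mathbb Z$,
$$\Big|\sigma g_k(i)-\frac{e^{-(i-\varepsilon k)^2/(2\sigma^2)}}{\sqrt{2\pi}}\Big|\le\frac C\sigma,\qquad g_k(i)\le Ce^{-c|i-\varepsilon k|/\sigma}.\tag{8}$$

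**The cells.** Put $r_0=10d(d+10)$. Let $L$ be any number with
$$L^{r_0}\le\mu\le L^{3r_0},\tag{9}$$
and let $\theta=L^{-10d}$, so that $\mu\ge\theta^{-(d+10)}$.

Partition $\mathbb R^d$ into cubes of side $n\theta^2$. Call those contained in $\{\min_{0\le l\le d}x_l\ge n\theta\}$ *boxes*. For a box with center $ny$, define a positive definite $d\times d$ matrix $S$ by
$$|S^{-1}\xi|^2=\sum_{l=0}^d\frac{\xi_l^2}{\mu y_l},\qquad\xi_0=-(\xi_1+\dots+\xi_d).$$
Then $v:=\det S=(\mu^dy_0\cdots y_d)^{1/2}$. Moreover $S$ has norm at most $\sqrt\mu$, and $S^{-1}$ has norm at most $C(\mu\theta)^{-1/2}\le C\theta$.

Tile space by translates $Q=z+S[0,L)^d$, and call those contained in the box *cells*. The uncovered part of the box lies within distance $CL\sqrt\mu$ of its boundary. This neighbourhood has relative volume at most
$$CL/(\tau\theta^2)\le\theta^{d/2+1}.\tag{10}$$
Points of $n\Delta$ outside all boxes satisfy $\min_l x_l\le2n\theta$. The Dirichlet integral gives $\int_\Delta(y_0\cdots y_d)^{-1/2}dy_1\cdots dy_d=\omega_d$, and the set $\{\min_l y_l\le2\theta\}$ contributes $O(\sqrt\theta)$. So the total number $K$ of cells satisfies
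$$KL^d=\omega_d\tau^d\big(1+O(\sqrt\theta)\big).\tag{11}$$

### 3.1 Negligible regions

**Proposition 3.1.** *The probability that $F_N(\beta)>0$ for all states outside the cells is at least $\exp(-C\sqrt\theta\,\tau^d)$.*

*Proof.* Define $u_l=\sqrt{x_l/(1-\varepsilon)}$ for $0\le l\le d$. The map $x\mapsto u$ sends $n\Delta$ into the sphere of radius $\tau$. We claim that there is $\delta_0=\delta_0(d)\in(0,1)$ such that
$$\mathbb P(F_N>0\text{ on }A)\ge1/10\tag{12}$$
for every set $A$ of states whose image has diameter at most $\delta_0$.

Fix $\beta\in A$ and relabel the coordinates so that $\beta_0$ is the largest. Then $\sigma_0^2\ge\mu/(d+1)$. Under $H_\beta$ we have $\operatorname{Var}\alpha_l\le2\sigma_l^2$, so half of the mass of $H_\beta$ lies on at most $C\prod_{l\ge1}(1+\sigma_l)$ points. By Cauchy–Schwarz,
$$\|H_\beta\|_2\ge c\prod_{l\ge1}(1+\sigma_l)^{-1/2}.$$

If $g_k$ has variance $\sigma^2\ge0$, its Fourier transform is at most $e^{-c\sigma^2t^2}$ in modulus on $[-\pi,\pi]$. Therefore
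$$\|g_k\|_2\le C(1+\sigma)^{-1/2},\qquad \|g_k\|_\infty\le C(1+\sigma)^{-1}.$$
The difference $g_{k+1}-g_k=\varepsilon(g_k(\cdot-1)-g_k)$ satisfies the same bounds with an extra factor $\varepsilon/(1+\sigma)$.

For $\beta',\beta''\in A$ we have $|\sigma_l'-\sigma_l|\le1$, $|\sigma_l''-\sigma_l|\le1$ and
$$\varepsilon|\beta_l'-\beta_l''|=(\sigma_l'+\sigma_l'')|u_l'-u_l''|.$$
Change the factors in (7) one at a time. Estimate the factor $l=0$ in $\ell^\infty$ and the others in $\ell^2$, and use $g_N(n)\ge c/\sqrt\mu$. This gives
$$\|H_{\beta'}-H_{\beta''}\|_2\le C|u'-u''|\,\|H_\beta\|_2 .$$
By (F2), $\mathbb E\sup_{\beta'\in A}|F_N(\beta')-F_N(\beta)|\le C\delta_0\|H_\beta\|_2$. Since $\mathbb P(F_N(\beta)>\|H_\beta\|_2)>0.15$, Markov's inequality proves (12) for small $\delta_0$.

States outside the boxes are mapped to points of the sphere with a coordinate at most $\tau\sqrt{2\theta}$. As $\tau\sqrt\theta\ge1$, they can be split into at most $C\sqrt\theta\,\tau^d$ sets as in (12).

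On the boxes, the map $x\mapsto u$ is $C(\mu\theta)^{-1/2}$-Lipschitz. By (10), the uncovered parts of the boxes meet at most $Cn^d\theta^{d/2+1}(\mu\theta)^{-d/2}=C\theta\tau^d$ cubes of a grid of mesh $c\sqrt{\mu\theta}$. Each such cube gives a set as in (12).

All these positivity events are increasing in $(a_\alpha)$, so (F1) completes the proof. ∎

### 3.2 The main region

For a cell $Q=z+S[0,L)^d$, define its core $Q^\circ=z+S[\sqrt L,L-\sqrt L]^d$. Put
$$F^Q(\beta)=\sum_{\alpha\in Q}H_\beta(\alpha)a_\alpha,\qquad \mathcal G_Q=\{\sqrt v\,F^Q(\beta)>-1/L\text{ for all states in }Q^\circ\}.$$
The events $\mathcal G_Q$ are independent because the cells are disjoint.

**Lemma 3.2.** *For every cell $Q$,*
$$\mathbb P(F_N>0\text{ at all states in }Q)\ge q(L)e^{-CL^{d-1/2}},\qquad\mathbb P(\mathcal G_Q)\le q(L)e^{CL^{d-1/2}}.$$

*Proof.* Realize $a_\alpha$ as the mass that a white noise on $\mathbb R^d$ gives to $\alpha+[0,1)^d$. The change of variables $s\mapsto z+Ss$ gives a white noise $W$ such that
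$$\sqrt v\,F_N(\beta)=\int k_\beta\,dW,\qquad k_\beta(s)=v\,H_\beta(\lfloor z+Ss\rfloor).$$
Let $\varphi$ be the standard normal density on $\mathbb R^d$. The field $Z(t)=\int\varphi(s-t)\,W(ds)$ has correlation $e^{-|t|^2/4}$.

For a state in $Q$, let $t_\beta=S^{-1}(\varepsilon\beta-z)$. Within a box, each $\sigma_l$ varies by a factor $1+O(\theta)$, and $1/\sigma_l\le\theta$. So (7) and (8) give $\|k_\beta-\varphi(\cdot-t_\beta)\|_\infty\le C\theta$. Both functions are probability densities, and hence
$$\operatorname{Var}\big(\sqrt v\,F_N(\beta)-Z(t_\beta)\big)=\|k_\beta-\varphi(\cdot-t_\beta)\|_2^2\le C\theta .$$
For states in $Q^\circ$ the same variance bound holds with $F^Q$ in place of $F_N$, since the kernel is then cut off only where $|s-t_\beta|\ge\sqrt L-1$. Also $\operatorname{Var}(Z(t)-Z(t'))\le C\theta$ when $|t-t'|\le C\theta$.

Changing the type of one individual affects a sample with probability $\varepsilon$. Thus $\|H_\beta-H_{\beta'}\|_2\le\|H_\beta-H_{\beta'}\|_1\le C|x-x'|$. So each of the three difference processes above satisfies (F2) with $\sigma^2=C\theta$ and $\ell r\le\mu^C$, the last one being indexed by pairs $(t,t')$ in $[0,L]^d$. By (9), each has supremum at most $1/L$ in absolute value, outside an event of probability $e^{-c/(L^2\theta)}\le e^{-L^{d+1}}$.

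The points $t_\beta$ of the states in $Q^\circ$ are $C\theta$-dense in $[\sqrt L,L-\sqrt L]^d$. Therefore
$$\mathbb P(F_N>0\text{ at all states in }Q)\ge\mathbb P\big(Z>1/L\text{ on }[0,L]^d\big)-e^{-L^{d+1}},$$
$$\mathbb P(\mathcal G_Q)\le\mathbb P\big(Z>-3/L\text{ on }[\sqrt L,L-\sqrt L]^d\big)+2e^{-L^{d+1}}.$$

Adding $(C/L)\mathbf 1_{[-1,L+1]^d}$ to the white noise raises $Z$ by at least $3/L$ on $[0,L]^d$. This shift has norm at most $CL^{d/2-1}$. By Lemmas 2.4(i) and 2.5, replacing either level by $0$ changes the logarithm of the probability by $O(L^{d-1})$. Finally, covering the complement of the core by unit cubes and using (F1) gives $q(L)\ge q(L-2\sqrt L)e^{-CL^{d-1/2}}$. The terms $e^{-L^{d+1}}$ are negligible by Lemma 2.5. ∎

**Proposition 3.3.** *With $\delta=1/(4r_0)$,*
$$\log p_N=-\kappa_d\tau^d\big(1+O(\mu^{-2\delta})\big),\qquad\log p_\infty=-\kappa_dn^{d/2}\big(1+O(n^{-2\delta})\big).$$

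*Proof.* We first show that, for every $L$ satisfying (9),
$$\frac{\log p_N}{\omega_d\tau^d}=\frac{\log q(L)}{L^d}+O(L^{-1/2}).\tag{13}$$
The lower bound follows from (F1), Proposition 3.1, Lemma 3.2 and (11).

For the upper bound, take $\alpha\notin Q$ and let $w_Q(\alpha)$ be the maximum of $H_\beta(\alpha)$ over the states in $Q^\circ$. Put $w_Q(\alpha)=0$ for $\alpha\in Q$. For states in $Q$, (7) and (8) give $H_\beta(\alpha)\le C\sqrt\mu\,e^{-c|S^{-1}(\alpha-x)|}$. Hence
$$w_Q(\alpha)\le C\sqrt\mu\,\exp\big(-c\sqrt L-c\operatorname{dist}(\alpha,Q)/\sqrt\mu\big).$$
The cells are disjoint, with volume at least $1$ and diameter at most $CL\sqrt\mu$. So $\sum_Qw_Q(\alpha)\le\mu^Ce^{-c\sqrt L}$ for every $\alpha$. Let
$$\xi_Q=L^{d+2}\sqrt v\,\sum_\alpha w_Q(\alpha)|a_\alpha|.$$
By (9), $\sum_Q\xi_Q\le\mu^{-d}\sum_\alpha|a_\alpha|$.

On $\mathcal E_N$, for each cell either $\mathcal G_Q$ occurs or $\xi_Q\ge L^{d+1}$. Thus
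$$\mathbf 1_{\mathcal E_N}\le\exp\Big(\mu^{-d}\sum_\alpha|a_\alpha|\Big)\prod_Q\big(\mathbf 1_{\mathcal G_Q}+e^{-L^{d+1}}\big).$$
Let $k=\dim\mathcal P_n\le Cn^d$. Since $\mathbb Ee^{|a_\alpha|}\le2\sqrt e$ and $p_N\ge p_n=2^{-k}$, we have $\mathbb P(\sum|a_\alpha|>3k)\le4^{-k}\le p_N/2$. On the complementary event the exponential factor is at most $\exp(C\tau^d\mu^{-d/2})$. By independence,
$$p_N/2\le\exp(C\tau^d\mu^{-d/2})\prod_Q\big(\mathbb P(\mathcal G_Q)+e^{-L^{d+1}}\big).$$
Lemma 3.2 and (11) now complete the proof of (13).

Write $\chi(L)=L^{-d}\log q(L)$. Given any large $L$, choose $n=m$ with $L^{2r_0}\le\mu\le L^{3r_0}$. Both $L$ and $L^2$ then satisfy (9), so (13) gives $|\chi(L)-\chi(L^2)|\le CL^{-1/2}$. Summing along $L,L^2,L^4,\dots$ yields $\chi(L)=-b_d+O(L^{-1/2})$.

For general $n$ and $m$, take $L=\mu^{1/r_0}$ in (13) to obtain the first formula. The second follows by letting $m\to\infty$ with $n$ fixed. ∎

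### 3.3 Large populations

**Proposition 3.4.** *For each large $n$ there is a number $\Lambda_n$ such that, uniformly in $N\ge n\log^3n$,*
$$\log\frac{p_N}{p_\infty}=-\Lambda_n\varepsilon+O\big(\varepsilon^2n^{d/2}\log^{d+4}n+\varepsilon\big).$$

*Proof.* Let $D=\lceil\sqrt n\log n\rceil$ and $V=\mathcal P_D$. Then $M=\dim V$ has order $n^{d/2}\log^dn$, and
$$\eta:=D^2/N\le2\varepsilon\log^2n\le2/\log n .$$
By Proposition 3.3, $p_\infty\ge p_N\ge p_{2n}\ge e^{-M}$.

Let $\mathcal B$ be the operator on $\mathcal P_n$ that equals $\mathcal B_N$ on $V$ and the identity on $V^\perp$. By Lemma 2.2, $\|\mathcal B-I\|_{\rm op}\le C\eta$. Lemma 2.2 and Lemma 2.4(ii), applied to $E=\mathcal E_\infty$, give
$$\log\gamma(\mathcal B\mathcal E_\infty)=\log p_\infty-\Lambda_n\varepsilon+O(M\eta^2),\qquad\Lambda_n=-\Lambda(\mathcal A)/n .\tag{14}$$
The number $\Lambda_n$ does not depend on $N$. Since $|\Lambda_n\varepsilon|\le CM\eta$, we also have $\gamma(\mathcal B\mathcal E_\infty)\ge e^{-2M}$.

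It remains to compare $\mathcal B\mathcal E_\infty$ with $\mathcal E_N$. For an arbitrary $F\in\mathcal P_n$, write
$$F^\perp=F-\Pi F,\qquad P=\mathcal B^{-1}\Pi F,\qquad G=\mathcal B^{-1}F=P+F^\perp .$$
Since $\Pi F=\mathcal B_NP$, we have $(\Pi F)_N(\beta)=P(\beta/N)$ exactly.

The numbers $F^\perp_N(\beta)$ and $F^\perp(\beta/N)$ are the means of $F^\perp_{2n}$ over samples of size $2n$ from $\beta$, drawn without and with replacement respectively. These two sampling laws differ by at most $\binom{2n}2/N$ in total variation. Hence
$$|F_N(\beta)-G(\beta/N)|\le4n\varepsilon\max|F_{2n}^\perp|.\tag{15}$$
Next apply Lemma 2.3 to $P$ in degree $n$ and to $F^\perp$ in degree $2n$. For every $y\in\Delta$, with $Y$ its random rounding, this gives
$$G(y)\ge\mathbb EG(Y)-R_0(P)(y)-C\varepsilon^2\max|F^\perp_{2n}|.\tag{16}$$

By Lemma 2.1(ii), $\max|F^\perp_{2n}|\le Ce^{-(\log n)^2/8}|F|$. So the two error terms involving $F^\perp$ in (15) and (16) have sum at most $\varepsilon n^{-2d}|F|$. Let $h$ be the constant polynomial $\varepsilon n^{-2d}$. Then $\mathcal Bh=h$ and $|h|\dim\mathcal P_n\le C\varepsilon$.

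If $F\in\mathcal B\mathcal E_\infty$, then $G>0$ on $\Delta$, and (15) shows that $F+|F|h\in\mathcal E_N$. Lemma 2.4(iii) with $R=0$ gives
$$\log p_N\ge\log\gamma(\mathcal B\mathcal E_\infty)-C\varepsilon .$$

If $F\in\mathcal E_N$, then (15) and (16) show that $G+R_0(P)+|F|h\in\mathcal E_\infty$. Equivalently,
$$F+\mathcal BR_0(\mathcal B^{-1}\Pi F)+|F|h\in\mathcal B\mathcal E_\infty .$$
The map $\mathcal BR_0\mathcal B^{-1}$ is $C\varepsilon^2$-Lipschitz on $V$ and vanishes at $0$. So Lemma 2.4(iii) gives
$$\log\gamma(\mathcal B\mathcal E_\infty)\ge\log p_N-C(\varepsilon^2M+\varepsilon).$$
These two inequalities and (14) prove the proposition. ∎

### 3.4 Conclusion

Part (i) of Theorem 1.1 is Proposition 3.3. Since $1+n/m=(1-\varepsilon)^{-1}$, that proposition also gives
$$\log\frac{p_N}{p_\infty}=-\kappa_dn^{d/2}\big[(1-\varepsilon)^{-d/2}-1\big]\big(1+O(\mu^{-2\delta}/\varepsilon)\big).\tag{17}$$

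Let $N_0=\lceil n^{1+\delta}\rceil$, and suppose first that $N\le N_0$. Then $1/\varepsilon\le2$ if $m\le n$, and $1/\varepsilon\le C\mu^\delta$ if $m>n$. So (17) proves (ii) in this range, with relative error $O(\mu^{-\delta})$.

At $N=N_0$, both (17) and Proposition 3.4 apply. Comparing them yields
$$\Lambda_n=\frac{d\,\kappa_d}2\,n^{d/2}\big(1+O(n^{-\delta}\log^{d+4}n)\big).$$
For $N\ge N_0$ we have $\varepsilon\le n^{-\delta}$, so Proposition 3.4 now gives
$$\log\frac{p_N}{p_\infty}=-\frac{d\,\kappa_d}2\,n^{d/2}\varepsilon\,\big(1+O(n^{-\delta}\log^{d+4}n)\big).$$
In this range $(1-\varepsilon)^{-d/2}-1=\frac d2\varepsilon(1+O(n^{-\delta}))$. This proves (ii), and hence Theorem 1.1 with $c=\delta/2$. ∎

## 4 Summary and future work

For Gaussian coefficients and a fixed number of variables, we have determined the limit law of the Pólya exponent of $f_n$ given positivity, together with its tail behaviour. A single constant $\kappa_d$ governs both how rare dominance is in an infinite population and how large a finite population must be to inherit it.

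Several questions are not addressed here. One is whether Corollary 1.2 holds for non-Gaussian coefficients, since Lemma 2.4 uses the Gaussian density. Another is the location of the last nonpositive coefficient. Formula (11) suggests that it has a Dirichlet$(\frac12,\dots,\frac12)$ limit law, but we have not proved this. A third is to let the number of strategies grow with $n$.

## 5 Appendix: derivation of $\mathfrak m_n$ from evolutionary game theory

Consider a symmetric game with $n+1$ players and strategies $0,\dots,d$. Let $\pi_l(\alpha)$ be the payoff of strategy $l$ when the $n$ co-players have composition $\alpha$. If the payoffs are i.i.d. normal, then the differences $a_\alpha=\pi_1(\alpha)-\pi_0(\alpha)$ are, after scaling, i.i.d. standard normal.

In an infinite population of composition $y$, the co-players have the multinomial law $B_\alpha(y)$. The expected gain from switching from strategy $0$ to strategy $1$ is therefore $f_n(y)$.

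Now take a population of $N+1$ individuals, and suppose the $N$ individuals other than a focal one have composition $\beta$. The co-players of the focal individual have law $H_\beta$, so by (3) the gain from switching is $F_N(\beta)$. Strategy $1$ strictly dominates strategy $0$ in this population when the gain is positive for every $\beta$. Since
$$(x_0+\dots+x_d)^{N-n}f_n(x)=\sum_{|\beta|=N}\binom N\beta F_N(\beta)x^\beta,$$
this happens exactly when $N\ge n+\mathfrak m_n$. Dominance here compares the two options of one individual. Moran-type models compare the payoffs of two different individuals, which is a different condition and is not treated in this paper.

For $d=1$ the replicator equation is $\dot y_1=y_0y_1f_n(y)$. Suppose that $f_n>0$ on $\Delta$, so there is no internal equilibrium, but that $n\le N<n+\mathfrak m_n$. Index the states by $j=\beta_1$. Then $F_N(0)>0$, and almost surely there is $j\in\{1,\dots,N\}$ with $F_N(j-1)>0>F_N(j)$. The configuration in which exactly $j$ individuals play strategy $1$ is a strict Nash equilibrium with both strategies present. By Corollary 1.2, in a Gaussian game conditioned to have no internal equilibrium, such coexistence typically survives up to population sizes of order $n^{3/2}$.
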